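# False Maxima of the Evidence: Two Hyperparameters Compared with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperparameters of a Gaussian linear model are commonly set by climbing to a maximum of the evidence. I ask whether that maximum is the only one when the data come from the model and every hyperparameter is well determined. The answer depends on how many hyperparameters there are. With two, the probability of a second stationary point tends to zero as the error bars shrink, uniformly over all designs of all sizes. With three, there are designs with arbitrarily small error bars whose evidence has arbitrarily many false maxima, with probability arbitrarily close to one.

Two safeguards are proved for any fixed number of hyperparameters. A stationary point whose own error bars are small is, with exponentially high probability, the true maximum. And subtracting a constant from the number of well-determined parameters in the re-estimation formula removes all false solutions with high probability, whatever the design.

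## 1 Multiple maxima and the setting of hyperparameters

In comparing evidence maximization with integration over hyperparameters, MacKay (1999, section 8.1) treats a second maximum of the evidence as a symptom of conflict between model and data. He conjectures that a maximum at which the data pass a certain goodness-of-fit test is the only maximum. His analysis concerns one regularization constant, where any doubt can be settled by plotting the evidence, and he expects its lessons to extend to several, where plotting is impractical. This prompts the question studied here: *for how many hyperparameters does a correct, well-determined model have a single maximum?*

The evidence is the likelihood of a variance components model, and particular data sets giving several maxima are known (Gross *et al.* 2012; Henn and Hodges 2014). Sundberg (2010), like MacKay, connects multimodality with lack of fit. Asymptotic theory provides a consistent maximum along regular sequences of designs (Miller 1977; Sato and Fukahata 2022). That does not exclude other maxima, as the Cauchy location model illustrates (Reeds 1985).

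The closest finite-sample results restrict the region searched. Zwiernik *et al.* (2017) show that, given enough independent copies of the whole data vector, the log likelihood is with high probability concave on a region containing the truth and the global maximum. Tew *et al.* (2023) prove unimodality of a joint posterior for ridge regression with a large sample, when the prior variance is bounded away from zero.

I consider a single data vector, an arbitrary design and the entire range of the hyperparameters. Section 4 shows that uniqueness fails with three hyperparameters. Sections 5 and 6 show that it holds with two, and give the safeguards.

## 2 The model and its error bars

Let the data be $\mathbf d=\sum_{c=1}^q X_c\mathbf w_c+\text{noise}$. The weights in class $c$ are independent Normal$(0,1/\alpha_c)$, and the noise is white and Gaussian with variance $1/\beta$. Probabilities refer to data generated by this model with true values $\alpha_c^*$.

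Put $v_c=\alpha_c^*/\alpha_c$, so that the truth is $v=\mathbf 1$. Whitening the data by their true covariance gives a standard normal vector $z$. Up to a constant, the log evidence is
$$\ell(v)=-\tfrac12\log\det C(v)-\tfrac12 z^{\mathsf T}C(v)^{-1}z,\qquad C(v)=K_0+\sum_{c=1}^q v_cK_c, \tag{1}$$
where the $K_c$ are positive semidefinite and $\sum_{c=0}^qK_c=I$. Conversely, every such family with $K_0$ nonsingular comes from a design. An unknown noise level is covered by taking $K_0=0$ and counting $\beta$ among the $q$ hyperparameters.

The domain of $\ell$ consists of all $v\ge0$ with $C(v)$ nonsingular. Write $B=C(v)^{-1}$ and $K_h=\sum_{c\ge1}h_cK_c$, and denote the operator and Frobenius norms by $\|\cdot\|$ and $\|\cdot\|_F$. Note that $\|K_h\|\le|h|_\infty$.

The gradient has the familiar form
$$2\,\partial\ell/\partial\log v_c=\alpha_c|\mathbf w_c^{\rm MP}|^2-\gamma_c, \tag{2}$$
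where $\gamma_c=v_c\operatorname{tr}(BK_c)$ is the number of well-determined parameters in class $c$.

**Definition 1** *A point $v$ is* stationary *if $\partial\ell/\partial v_c=0$ whenever $v_c>0$, and $\partial\ell/\partial v_c\le0$ whenever $v_c=0$.*

This includes every local maximum, even one with some $\alpha_c=\infty$.

**Definition 2** *The* sharpness *at $v$ is*
$$\Gamma(v)=\min_{|h|=1}\operatorname{tr}\Big[\Big(B\sum_ch_cv_cK_c\Big)^2\Big],$$
*and $\Gamma$ alone means $\Gamma(\mathbf 1)$.*

The sharpness is twice the least eigenvalue of the Fisher information for $\log\alpha$, so the widest error bar is $\sqrt{2/\Gamma(v)}$. It can be computed from $\alpha$ and the design, without knowing $\alpha^*$. For $q=1$, in MacKay's notation, it equals $\sum_a\lambda_a^2/(\lambda_a+\alpha)^2=\gamma-n_e/4$.

The letters $A$ and $a$ denote positive constants that depend only on $q$ and may change from line to line. They never depend on the design, the number of data or the number of weights.

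## 3 Two ways to obtain a second maximum

### 3.1 Unrepresentative data

The conjecture cannot hold for every data set. With $q=1$, in the eigenvector basis,
$$2\frac{\partial\ell}{\partial\log v}=\sum_a\frac{\lambda_av}{1+\lambda_av}(j_a-1),\qquad j_a=\frac{d_a^2}{1+\lambda_av}. \tag{3}$$
MacKay's test at level $\tau>0$ requires every $j_a$ to lie in $[e^{-\tau},1+\tau]$.

Take $k_1$ eigenvalues equal to $\Lambda$, and $k_2>k_1(1+2/\tau)^2$ equal to $\lambda$. At $v=1$, give the second group $j_a=1+\tau$, and give the first group the common value that makes (3) vanish. As $\lambda\to0$ this value tends to 1, and the second derivative of $\ell$ in $\log v$ tends to $-k_1\Lambda^2/2(1+\Lambda)^2$. So for small $\lambda$ the point $v=1$ is a maximum that passes the test.

At $v=\tau/2\lambda$, however, (3) tends to $k_2\tau^2/(2+\tau)^2-k_1>0$. Since $\ell\to-\infty$ as $v\to\infty$, there is a second maximum.

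These data are atypical, since all $k_2$ deviations are large together. The real question concerns typical data.

### 3.2 A lucky measurement

The following informal picture guides the proofs. A nearly noiseless measurement of a class 1 weight, with residual $r$, contributes $-\frac12(\log v_1+r^2/v_1)$ to $\ell$. If $r$ happens to be tiny, this term has a peak near $v_1=r^2$ that is steep enough to survive the pull of all the other data.

Such luck is rare. But changing the other hyperparameters changes which combination of the data is believed to be noiseless, and so offers further chances. One further hyperparameter offers few, because the covariances it generates are ordered. Two offer as many as we please.

## 4 Three hyperparameters

**Theorem 1** *Let $q\ge3$, and let $G$ be any number. There is a design with known noise level and $\Gamma\ge G$ whose evidence, with probability as close to one as desired, has at least $G$ local maxima. They lie in disjoint boxes in $(0,\infty)^q$, on whose faces the gradient points strictly inwards.*

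**Proof:** Take $q=3$, and write $v=(s,x,y)$ for the three weight variances, whose true values are 1. For integers $M$ and $J$ put
$$n=JM,\quad m=2M+1,\quad \sigma^2=\frac1{100n},\quad \omega^2=\frac{\sigma^4}{200M},\quad \epsilon^2=\frac{\omega^2}m .$$
There is also a scale factor $\Omega$. We choose $M$ large, then $J$, then $\Omega$.

### 4.1 The design

The *background* consists of $3n$ independent observations, $n$ each of variance $1+s$, $1+x$ and $1+y$. Call the first $n$ of them $f_1,\dots,f_n$. Fisher information adds over independent blocks, so the background ensures $\Gamma\ge n/4$.

There are also $J$ independent *clusters*. Each contains the observations
$$e_i=w_i+\sigma\nu_i+u_i,\qquad e_i'=w_i'+\sigma\nu_i'+u_i'\qquad(1\le i\le2M),$$
$$e_0=w_0+\epsilon\Big(\nu_0+\sum_{i=2,4,\dots,2M}(\nu_i+\nu_i')\Big)+u_0 .$$
The $w$'s are class 1 weights and the $\nu$'s are unit noise variables. Each $u$ combines one class 2 weight and one class 3 weight that are used nowhere else. In cluster $j$, put $x_j=x\Omega^{-jm}$ and $y_j=y\Omega^{-(J+1-j)m}$, and set
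$$\operatorname{var}u_i=\sigma^2\Big(\frac{x_j}{\Omega^{i}}+\frac{y_j}{\Omega^{m}}\Big),\quad \operatorname{var}u_i'=\sigma^2\Big(\frac{x_j}{\Omega^{m}}+\frac{y_j}{\Omega^{i}}\Big),\quad \operatorname{var}u_0=\sigma^2\,\frac{x_j+y_j}{\Omega^{m}}.$$
The noise covariance is nonsingular, so this is a model of the form (1).

Generate the data for all $\Omega$ from the same weights and noise. As $\Omega\to\infty$ they converge to *limiting data* in which every $u$ is zero.

### 4.2 The evidence in a box

For a cluster $j$ and odd indices $g,h<2M$, consider the box
$$\omega^2\le s\le17\omega^2,\qquad x_j=\Omega^g\xi,\qquad y_j=\Omega^h\eta,\qquad 1\le\xi,\eta\le400 .$$
These boxes are disjoint when $\Omega>400$.

In this box, the following observations have variances that grow like $\xi$ times a positive power of $\Omega$:

- the class 2 background;
- all observations in earlier clusters;
- the $e_i$ in cluster $j$ with $1\le i<g$.

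Their number $N_x$ lies in $[n,6n]$. Symmetrically, the class 3 background, the later clusters and the $e_i'$ with $i<h$ make up $N_y\in[n,6n]$ observations whose variances grow in proportion to $\eta$.

Divide each of these observations by the square root of its power of $\Omega$, which changes $\ell$ by a constant. In the limit they take the value zero and are uncorrelated with everything else. The rescaled covariance is affine in $(s,\xi,\eta)$, its coefficients converge, and its limit is nonsingular on the box. Hence $-2\ell$, less a constant, converges uniformly on the box, together with its gradient, to
$$\begin{aligned}F={}&N_x\log\xi+\phi\big(s+\sigma^2(1+\xi),e_g\big)+N_y\log\eta+\phi\big(s+\sigma^2(1+\eta),e_h'\big)\\&+\sum_{i>g}\phi(s+\sigma^2,e_i)+\sum_{i>h}\phi(s+\sigma^2,e_i')+\sum_l\phi(1+s,f_l)+\phi\big(T(s),r(s)\big).\end{aligned}\tag{4}$$
Here $\phi(t,e)=\log t+e^2/t$, and the data are the limiting data.

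The last term comes from conditioning $e_0$ on the other observations. For even $i>g$, the variable $\nu_i$ has conditional mean $\sigma e_i/(s+\sigma^2)$ and variance $s/(s+\sigma^2)$. For even $i<g$ it keeps mean 0 and variance 1. The $\nu_i'$ behave likewise. Therefore
$$r(s)=e_0-\frac{\epsilon\sigma S_{gh}}{s+\sigma^2},\qquad S_{gh}=\sum_{\text{even }i>g}e_i+\sum_{\text{even }i>h}e_i',$$
$$s\le T(s)\le s+\omega^2,\qquad 1\le T'(s)\le1+\omega^2/\sigma^2 .$$

### 4.3 A lucky cluster makes a maximum

Call a cluster *lucky* if its limiting data satisfy $\sum_{i\ge1}(e_i^2+e_i'^2)\le5M$ and, for some odd $g$ and $h$,
$$e_g^2,\ e_h'^2\in[1,4],\qquad e_0-\epsilon S_{gh}/\sigma\in[2\omega,3\omega]. \tag{5}$$
Suppose also that $\sum_l f_l^2\le3n$, an event whose probability tends to one as $J\to\infty$. We examine the faces of the corresponding box.

With $t=s+\sigma^2(1+\xi)$,
$$\xi\,\partial_\xi F=N_x+\sigma^2\xi/t-e_g^2\sigma^2\xi/t^2 .$$
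Since $s\le\sigma^2$, at $\xi=1$ this is at most $6n+1-100n/9<0$. At $\xi=400$ it is at least $n(1-400^2/401^2)>0$. The same holds for $\eta$.

In $\omega^2\partial_sF$, the terms of (4) other than the last contribute between
$$-\omega^2\Big(\frac{5M}{\sigma^4}+3n\Big)=-\frac1{40}-O(\sigma^2)\qquad\text{and}\qquad\omega^2\Big(\frac{4M}{\sigma^2}+n\Big)=O(\sigma^2).$$
By Cauchy–Schwarz $|S_{gh}|\le4M$, so $\omega|r'(s)|\le4M\omega^2/\sigma^3=\sigma/50$. The last term therefore contributes
$$\omega^2\,\frac{T-r(0)^2}{T^2}+O(\sigma).$$
By (5), this is at most $-\frac12+O(\sigma)$ at $s=\omega^2$, and at least $\frac1{37}-O(\sigma)$ at $s=17\omega^2$.

So, for large $J$, the gradient of $-F$ points strictly inwards on all six faces. For large $\Omega$ the same is true of $\ell$, and its maximum over the box is interior.

### 4.4 There are many lucky clusters

The limiting $e_i$ and $e_i'$, $i\ge1$, are independent Normal$(0,1+\sigma^2)$. A squared standard normal lies in $[1,4]$ with probability greater than $0.27$. At $\sigma=0$ the $M^2$ sums $S_{gh}$ are almost surely distinct. Hence, for large $M$ and then large $J$, the following hold together with probability at least $\frac12$:

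- the sum of squares is at most $5M$;
- at least $M/4$ values of $g$, and $M/4$ values of $h$, meet the first condition in (5);
- the $S_{gh}$ differ pairwise by more than $\sigma\sqrt m$;
- $|e_0-w_0|\le\frac12$.

None of these events involves $w_0$. Given them, (5) offers $e_0$ at least $M^2/16$ disjoint intervals of length $\omega$, all inside $[-\frac12,\frac12]$ when $J$ is large. The density of $w_0$ exceeds $\frac15$ on $[-1,1]$. So a cluster is lucky with probability at least $M^2\omega/160$.

The number of lucky clusters is thus binomial, with mean at least
$$JM^2\omega/160>10^{-6}\sqrt M .$$
For large $M$ it exceeds $G$ with probability close to one. Fatou's lemma transfers the conclusion to a large finite $\Omega$.

For $q>3$, give each further class $n$ background observations of its own. With probability tending to one, its separate term in $\ell$ has an inward gradient at both ends of $[\frac12,2]$. ∎

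## 5 The slope of the evidence along rays from the truth

The positive results rest on one statistic,
$$Q(v)=-2(v-\mathbf 1)\cdot\nabla\ell(v)=z^{\mathsf T}(B^2-B)z-\operatorname{tr}(B-I). \tag{6}$$
Where $Q>0$, the evidence falls as we move directly away from the truth. **Every stationary point has $Q\le0$.** Put
$$\rho=\|B-I\|_F,\qquad \mu=\max(1,\|B\|).$$
The mean of $Q$ is $\rho^2$. Since $C(v)\succeq\min(1,v_1,\dots,v_q)I$,
$$\mu\le\max(1,1/v_1,\dots,1/v_q). \tag{7}$$

### 5.1 A single value of the hyperparameters

**Lemma 1** *Fix $v$, and let $b_i$ be the eigenvalues of $B$. Define*
$$\mathcal I=\frac12\sum_i\log\Big(1+\frac{(b_i-1)^2}{8\mu}\Big).$$
*Then $\mathcal I\ge\rho^2(1+\log\mu)/18\mu^2$. For $u,t\ge0$ and any vector $p\neq0$,*
$$P(Q\le u)\le e^{u/4-\mathcal I}, \tag{8}$$
$$P(Q\le1,\ |p\cdot z|>t)\le3\exp\Big(-\frac{t^2}{4\sqrt\mu\;p^{\mathsf T}C(v)p}\Big), \tag{9}$$
$$P(Q\le-u\mu)\le\mu^{-u/4}. \tag{10}$$

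**Proof:** The bound on $\mathcal I$ follows from $(b_i-1)^2\le\mu^2$, concavity of the logarithm, and $\log(1+\mu/8)\ge(1+\log\mu)/9$.

For $\theta>0$ put $y_i=\theta(b_i-1)$ and
$$D_i=1+2\theta b_i(b_i-1)=1+2y_i+2y_i^2/\theta .$$
If all $D_i>0$, then $\mathbb E e^{-\theta Q}=\prod_ie^{y_i}D_i^{-1/2}$.

Take $\theta=1/4\mu$. Then $|y_i|\le\frac14$, so $e^{2y_i}\le1+2y_i+4y_i^2$ and $e^{2y_i}<2$. Hence
$$D_i\ge e^{2y_i}+y_i^2/\theta\ge e^{2y_i}\big(1+\theta(b_i-1)^2/2\big).$$
So $\mathbb Ee^{-\theta Q}\le e^{-\mathcal I}$, and Markov's inequality gives (8).

Under the law obtained by reweighting with $e^{-\theta Q}$, the eigencomponents of $z$ are independent centred Gaussians with variances $1/D_i$. Also $D_i\ge\frac34+\theta b_i^2\ge b_i/2\sqrt\mu$. So $p\cdot z$ has variance at most $2\sqrt\mu\,p^{\mathsf T}C(v)p$ under this law. On the event $Q\le1$, the original density is at most $e^{1/4}$ times the reweighted one. This gives (9).

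For (10), assume $\mu>1$ and take $\theta=(\log\mu)/4\mu$. Then $e^{2y_i}\le\sqrt\mu\le1/\theta$, so Taylor's theorem gives $e^{2y_i}\le1+2y_i+2y_i^2\sqrt\mu\le D_i$. Thus $\mathbb Ee^{-\theta Q}\le1$, and Markov's inequality applies again. ∎

### 5.2 Counting the distinguishable covariances

A grid over $v$ cannot give bounds independent of the design, since the relevant range of $\log v$ may be arbitrarily long. I count the matrices $B$ instead. The tool is Warren's (1968) theorem, in the form given by Goldberg and Jerrum (1995): $m$ real polynomials of degree at most $D\ge1$ in $r$ variables take at most $(8eDm)^r$ sign patterns in $\{-,0,+\}^m$.

**Lemma 2** *Let $R\ge1$ and $0<\varepsilon\le1$. Any set of matrices $B(v)$ with $\rho\le R$ and mutual Frobenius distances at least $\varepsilon$ has at most $(2R/\varepsilon)^A$ members.*

**Proof:** We may assume the set is finite, with at least two members. The corresponding matrices $\Delta=C(v)-I$ span a space of dimension $r\le q$. As in Auerbach's lemma, choose among them a basis $\Delta_1,\dots,\Delta_r$ of greatest volume. By Cramer's rule, each $\Delta$ equals $\sum_is_i\Delta_i$ with $|s_i|\le1$.

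An eigenvalue $\lambda$ of $\Delta_i$ contributes $\lambda^2/(1+\lambda)^2$ to $\rho^2$. Separating the eigenvalues greater than 1 therefore gives
$$\Delta_i=L_i+E_i,\qquad\operatorname{rank}L_i\le4R^2,\qquad\|E_i\|_F\le2R .$$
The ranges of the $L_i$ span a space $W$ of dimension $D\le4qR^2$.

Cut $[-1,1]^r$ into cubes of side at most $\varepsilon/64qR^3$. Polynomially many in $R/\varepsilon$ suffice, so it is enough to count the members in one cube. Fix one such member, with coordinates $s^0$, covariance $C_0$ and inverse $B_0$. For each member of the cube put
$$\tilde C=C_0+\sum_i(s_i-s_i^0)L_i .$$
Then $\|\tilde C-C\|_F\le\varepsilon/32R^2$, while $\|B\|\le2R$. So $\tilde C$ is positive definite and its inverse satisfies $\|\tilde B-B\|_F\le\varepsilon/4$. The matrices $\tilde B$ are therefore $\varepsilon/2$ apart. If $D=0$ there is only one of them.

The symmetric matrix $\tilde B-B_0=-B_0(\tilde C-C_0)\tilde B$ has its range in $B_0W$. In an orthonormal basis of that space it has $D^2$ entries, all in $[-3R,3R]$. Each entry has the form $P_{kl}(s)/P(s)$, with $P=\det\tilde C>0$. These polynomials have degree at most $D$, because in a basis adapted to $W$ only $D$ rows of $\tilde C$ depend on $s$.

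Two members differ by at least $\varepsilon/2D$ in some entry. They therefore give different sign patterns to the polynomials $P_{kl}-tP$, where $t$ runs over the multiples of $\varepsilon/4D$ in $[-3R,3R]$. Warren's theorem completes the count. ∎

**Lemma 3** *There is a constant $A_1$, depending only on $q$, with the following property. If $R\ge A_1$ and $V$ is a nonempty set on which $\rho\le R$, then $V$ has a nonrandom subset $V_0$ of at most $R^{A_1}$ points such that*
$$P\Big(\min_{V_0}Q\le\inf_VQ+1\Big)\ge1-e^{-R^2}.$$

**Proof:** This is a standard chaining argument. For symmetric $T$, the variable $Y_T=z^{\mathsf T}Tz-\operatorname{tr}T$ satisfies $\mathbb E\exp(\pm Y_T/4\|T\|_F)\le e^{1/8}$. Now $Q=Y_{B^2-B}+\rho^2$. On $V$, the map $B\mapsto B^2-B$ is $5R$-Lipschitz in Frobenius norm and $B\mapsto\rho^2$ is $2R$-Lipschitz. So for $u\ge1$,
$$P\big(|Q-Q'|>22Ru\|B-B'\|_F\big)\le3e^{-u}.$$

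By Lemma 2, $V$ has nets $V_j$ of Frobenius mesh $2^{-j}R^{-4}$ and size at most $(2^{j+1}R^5)^A$. Link each point of $V_{j+1}$ to its nearest point in $V_j$, and apply the last inequality with $u=2(j+1)R^2$. For large $R$, all the links obey their bounds with probability at least $1-e^{-R^2}$. The changes in $Q$ along any chain then sum to at most $176/R\le1$. Continuity of $Q$ in $B$ finishes the proof. ∎

### 5.3 The neighbourhood of the truth

**Lemma 4** *There is a $\delta\in(0,\frac1{20}]$, depending only on $q$, such that with probability at least $1-Ae^{-a\Gamma}$ the function $\ell$ is strictly concave on the cube $U=\{v:|v-\mathbf 1|_\infty\le\delta\}$.*

**Proof:** We may assume that $\Gamma$ is large. Let $T_1,\dots,T_q$ be a Frobenius-orthonormal basis for the matrices $K_h$. By Definition 2, $\|T_i\|\le\Gamma^{-1/2}$. I use two standard inequalities (Vershynin 2018).

The Hanson–Wright inequality states that
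$$P(|z^{\mathsf T}Tz-\operatorname{tr}T|>t)\le2\exp\big[-a\min(t^2/\|T\|_F^2,\ t/\|T\|)\big].$$
So, with probability $1-Ae^{-a\Gamma}$, every $z^{\mathsf T}T_iT_kz$ is within $1/10q$ of its mean. Then $|K_hz|^2\ge0.9$ whenever $\|K_h\|_F=1$.

Gaussian concentration gives $P(|Tz|>\|T\|_F+t)\le2e^{-at^2/\|T\|^2}$. So, except with probability $2\sum_{j\ge1}q^{j+1}e^{-aj^2\Gamma}$, we have $|T_iK_{c_1}\cdots K_{c_j}z|\le1+j$ for all products of all lengths $j\ge1$. Expanding $B=\sum_j(-K_{v-\mathbf 1})^j$, we find on $U$, for $\|K_h\|_F=1$ and small enough $\delta$,
$$|K_h(B-I)z|\le\sqrt q\sum_{j\ge1}(1+j)(q\delta)^j\le0.1 .$$
Thus $|K_hBz|^2\ge0.7$, and
$$-\partial_h^2\ell=z^{\mathsf T}BK_hBK_hBz-\tfrac12\operatorname{tr}[(BK_h)^2]\ge\frac{0.7}{1+\delta}-\frac1{2(1-\delta)^2}>0.\qquad∎$$

## 6 Conditions for trusting a maximum

When $U$ contains exactly one stationary point and it is a strict local maximum, I call it the *true maximum*. Stationary points outside $U$ are *false*.

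### 6.1 A sharp maximum is the true one

**Theorem 2** *For every $q$ and every design:*

*(a) With probability at least $1-Ae^{-a\Gamma}$, the true maximum exists and has sharpness at least $\Gamma/2$.*

*(b) For each $G>0$, with probability at least $1-Ae^{-aG}$, every stationary point with $\Gamma(v)\ge G$ is the true maximum.*

Part (b) assumes nothing about the unknown $\Gamma$. Gan and Jiang (1999) give an asymptotic test of whether a likelihood root is the right one, for independent observations. The present test holds at every sample size and for all stationary points at once.

**Proof:** I first show that
$$P\big(Q(v)\le0\text{ for some }v\text{ with }\rho^2\ge G\mu^2\big)\le Ae^{-G/36}. \tag{11}$$
We may take $G$ large. Group these $v$ according to $R/2<\rho\le R$, where $R\ge\sqrt G$ is a power of two. Put $t=\rho^2/\mu^2\ge G$, so that $R<2\mu\sqrt t$. By Lemma 1,
$$\mathcal I\ge\frac{t+G\log\mu}{18}\ge\frac G{36}+(A_1+1)\log R .$$
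Lemma 3 and (8) bound the probability for one group by $2e^{-G/36}/R+e^{-R^2}$. Summing over $R$ gives (11).

On $U$, the $v_c$ and the eigenvalues of $C(v)$ lie in $[1-\delta,1+\delta]$. Hence $\Gamma/2\le\Gamma(v)\le2\Gamma$ there.

(a) On the boundary of $U$ we have $\rho\ge\delta\sqrt\Gamma/2$ and $\mu\le2$. By (11), $Q>0$ on the whole boundary with probability $1-Ae^{-a\Gamma}$. The maximum over $U$ is then interior, and Lemma 4 makes it the only stationary point in $U$.

(b) Let $v\notin U$ have $\Gamma(v)\ge G$, so that all $v_c>0$. Put $h_c=1-1/v_c$. Then $B\sum_ch_cv_cK_c=I-B$, and Definition 2 gives
$$\rho^2\ge G|h|^2 .$$
Now $|h|\ge\delta/2$, and (7) gives $\mu\le1+|h|\le3|h|/\delta$. So $\rho^2\ge(\delta^2G/9)\mu^2$, and (11) shows that, with probability $1-Ae^{-aG}$, no such point is stationary. If $U$ contains any point of sharpness at least $G$, then $\Gamma\ge G/2$ and part (a) applies. ∎

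### 6.2 Two hyperparameters

**Theorem 3** *Let $\Gamma\ge2$.*

*(a) For every $q$, with probability at least $1-A/\Gamma$, every false stationary point has $\mu\ge a\Gamma/\log\Gamma$.*

*(b) If $q\le2$, then with probability at least $1-A\Gamma^{-1/4}\log\Gamma$ the true maximum is the only stationary point, and it is the global maximum.*

**Proof:** Assume that $\Gamma$ is large. Let $v$ lie outside the interior of $U$, and put $t=\delta/|v-\mathbf 1|_\infty\le1$. The eigenvalues $\lambda_i$ of $C(v)-I$ satisfy $t|\lambda_i|\le\delta$ and $\sum_it^2\lambda_i^2\ge\delta^2\Gamma$. Also $|b_i-1|\ge|\lambda_i|/(1+|\lambda_i|)\ge t|\lambda_i|/2$. Hence
$$\sum_i\min\big((b_i-1)^2,1\big)\ge\delta^2\Gamma/4 . \tag{12}$$

Divide these $v$ into *cells* defined by $R/2<\rho\le R$ and $H\le\mu<2H$, with $R$ and $H$ powers of two. A nonempty cell has $R\ge\delta\sqrt\Gamma/2$ and $1\le H\le2R$. By (12) and Lemma 1, there is a constant $a_1$ such that, throughout the cell,
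$$\mathcal I\ge a_1\max(\Gamma/H,\ R^2/H^2).$$
Call the cell *ordinary* if the right-hand side is at least $(A_1+3)\log R$, and *exceptional* otherwise.

By Lemma 3 and (8), an ordinary cell contains a point with $Q\le u$ with probability at most $e^{(u+1)/4}R^{-3}+e^{-R^2}$. There are $O(\log R)$ cells for each $R$. So for $u\ge0$,
$$P(Q\le u\text{ somewhere in an ordinary cell})\le Ae^{u/4}/\Gamma . \tag{13}$$

An exceptional cell has $R^2\le AH^2\log R$ and $\Gamma\le AH\log R$. Since $R$ is large, it follows that
$$R\le H^2,\qquad R\le AH\sqrt{\log H},\qquad H\ge a\Gamma/\log\Gamma . \tag{14}$$
Together with (13), this proves (a).

Now let $q=2$. By (7), each point of an exceptional cell has $v_1\le1/H$ or $v_2\le1/H$. By symmetry, consider the part $V$ of the cell where $v_1\le1/H$, and let $V_0$ be its net from Lemma 3.

Choose the point $\bar v\in V_0$ with the *largest second coordinate*. Since $\mu(\bar v)\ge H$, there is a unit vector $p$ with $p^{\mathsf T}C(\bar v)p\le1/H$. Every $v\in V_0$ satisfies $C(v)\preceq C(\bar v)+v_1K_1$, so
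$$p^{\mathsf T}C(v)p\le2/H\qquad\text{for all }v\in V_0 . \tag{15}$$
One nonrandom vector thus serves the whole net. This is the only step that uses $q\le2$. For $q=1$, any point of $V_0$ will do as $\bar v$.

By (9) and (15), for every $t>0$,
$$P\Big(\min_{V_0}Q\le1\Big)\le P(|p\cdot z|\le t)+3R^{A_1}e^{-t^2\sqrt H/12}.$$
Take $t$ to be a large multiple of $H^{-1/4}\sqrt{\log H}$. As $R\le H^2$, the right-hand side is at most $AH^{-1/4}\sqrt{\log H}$. The failure probability $e^{-R^2}$ in Lemma 3 is smaller still.

By (14), there are $O(\log\log H)$ exceptional cells for each $H$, and $H\ge a\Gamma/\log\Gamma$. The sum over exceptional cells is therefore at most $A\Gamma^{-1/4}\log\Gamma$.

Outside these events and that of (13) with $u=0$, the evidence decreases along every ray from the truth once the ray reaches the boundary of $U$. Theorem 2(a) completes the proof. ∎

By (7), part (a) says that a false maximum overestimates some $\alpha_c$ by a factor of at least $a\Gamma/\log\Gamma$. With known noise we also have $\mu\le\|K_0^{-1}\|$, which is one plus the greatest signal-to-noise ratio of any linear combination of the data. So for every $q$, uniqueness holds with probability $1-A/\Gamma$ if $\|K_0^{-1}\|<a\Gamma/\log\Gamma$.

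### 6.3 A correction to the re-estimation formula

Evidence maximization solves $\alpha_c|\mathbf w_c^{\rm MP}|^2=\gamma_c$. Integrating over the hyperparameters replaces $\gamma_c$ by the full number of weights in the class (MacKay 1999). A bounded change in the opposite direction restores uniqueness.

**Theorem 4** *For each $q$ there is a constant $\kappa$ such that, for every design, with probability at least $1-A/\Gamma$ the equations*
$$\alpha_c|\mathbf w_c^{\rm MP}|^2=\gamma_c-\kappa,\qquad c=1,\dots,q, \tag{16}$$
*have exactly one solution in $(0,\infty)^q$, and it lies in $U$.*

The correction multiplies the evidence by $\prod_c\alpha_c^{-\kappa/2}$, which requires no knowledge of the scale of $\alpha^*$. Chung *et al.* (2013) use factors of this kind to keep variance estimates away from zero. What is new here is the uniqueness of the solution.

**Proof:** Take $\kappa=32(A_1+3)$, and assume that $\Gamma$ is large. By (2), the solutions of (16) are the critical points of $L=\ell+\frac\kappa2\sum_c\log v_c$. By (7),
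$$-2(v-\mathbf 1)\cdot\nabla L=Q-\kappa\sum_c(1-1/v_c)\ge Q-\kappa(q+1-\mu). \tag{17}$$
Applying (13) with $u=\kappa q$, we see that (17) is positive in all ordinary cells with probability $1-A/\Gamma$.

Suppose that (17) fails to be positive somewhere in an exceptional cell. Then, outside the event excluded in Lemma 3, some point of the cell's net has
$$Q\le\kappa(q+1-H)+1\le-\kappa H/2\le-\kappa\mu/4 .$$
By (10) and (14), this has probability at most $R^{A_1}H^{-\kappa/16}\le R^{-3}$. These probabilities also sum to at most $A/\Gamma$.

So $L$ has strictly negative slope along rays from the truth, everywhere outside the interior of $U$. By Lemma 4 it is strictly concave on $U$. It therefore has exactly one critical point. ∎

## 7 Discussion

Let $\pi_q(G)$ be the supremum, over designs with $q$ hyperparameters and $\Gamma\ge G$, of the probability that the evidence has more than one local maximum. Theorems 1 and 3 give
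$$\lim_{G\to\infty}\pi_q(G)=\begin{cases}0,&q\le2,\\1,&q\ge3.\end{cases}$$
Two practical lessons follow.

(1) With three or more hyperparameters, multiple maxima need not indicate a poor model. The data in Theorem 1 come from the model itself, so no goodness-of-fit test that usually accepts such data can certify uniqueness.

(2) A local calculation can nevertheless certify the maximum in hand. One computes the Fisher error bars on $\log\alpha$ at the point found. If they are small in every direction, Theorem 2 applies, however the point was reached and however many other maxima exist.

These results have limits. The design of section 4 uses an enormous range of scales, and Theorem 3(a) shows only that a large range is necessary. Its false maxima are far lower than the true one, so they are a hazard for local optimizers and do not contradict MacKay's picture of where the probability mass lies. I do not claim that the exponent $\frac14$ in Theorem 3 is the best possible. The constants have not been optimized, and the least $\kappa$ that works for a given $q$ remains to be found.
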